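\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{desideratum}{Desideratum}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\seq}[1]{\overline{#1}}
\newcommand{\tinysection}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\where}[1]{\hfill{\upshape\small(#1.)}}

\title{Exact Logical Induction:\\ One Prior, and the Constraints It Can Obey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
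Garrabrant, Benson-Tilsen, Critch, Soares and Taylor proved that every deductive process has a computable \emph{logical inductor}, a sequence of beliefs that no polynomial-time trader can exploit. We strengthen their theorem in two ways. (1)~There is a single computable prior such that, for every consistent deductive process, exact Bayesian conditioning on the announcements of that process yields a logical inductor. (2)~We determine which computably enumerable systems of linear inequalities can also be imposed on the limiting probabilities. They are exactly the systems that admit no computable Dutch book. When such a book exists, no logical inductor obeys the system, even an uncomputable one.

As an application we answer a question of Garrabrant. No logical inductor over Peano arithmetic trusts its own limiting beliefs exactly, but for every $\varepsilon>0$ a computable one does so to within $\varepsilon$ on all sentences at once. We also show that a prior on sentences alone suffices for the canonical deductive process of arithmetic, and fails for every polynomial-time process whose theory has infinitely many completions.
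\end{abstract}

\tableofcontents

\section{Introduction}

Ask a number theorist how likely the Riemann hypothesis is, and she may well name a figure. Show her a new theorem about the zeta function, and the figure may move. She may also have standing commitments about such figures: that an arithmetical consequence of set theory deserves at least 99\% credence, say, or that symmetric alternatives deserve equal credence. It is tempting to describe her as a Bayesian. She has a prior, she conditions it on theorems as they are announced, and her commitments are linear inequalities among the resulting probabilities.

The theory of Garrabrant et al.~\cite{LI} takes another route. It treats beliefs as prices, and calls a reasoner a logical inductor if no polynomial-time trader can win unboundedly from it at bounded risk. Such a reasoner learns logical and statistical patterns ahead of deduction. The main theorem of that paper \cite[Theorem 3.6.1]{LI} says that every deductive process has a computable logical inductor. But the prices of that inductor need not be probabilities on any given day, they do not change by conditioning, and the theorem gives no way to choose where they converge.

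We show that the two descriptions can hold together. One computable prior performs logical induction over all consistent deductive processes. Standing commitments can be built into such a prior precisely when they pass a Dutch book test, and this test mentions neither prices nor running times.

\subsection{Desiderata for Exact Reasoning under Logical Uncertainty}

The first two desiderata below are exact forms of requirements that \cite{LI} meets approximately or in the limit. The other two are not on its list.

\begin{desideratum}[Exact Coherence]\label{des:coh}
Each day's beliefs should form a probability measure that is certain of precisely the propositional consequences of what has been announced. \where{See Section~\ref{sec:main}}
\end{desideratum}

\begin{desideratum}[Exact Bayesianism]\label{des:bayes}
Beliefs should come from one computable prior, chosen before the deductive process is known, by conditioning on the announcements. \where{See Sections~\ref{sec:main} and~\ref{sec:naive}}
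\end{desideratum}

\noindent In particular, the reasoner may not treat the output of some auxiliary market as extra evidence.

\begin{desideratum}[Prescribed Constraints]\label{des:con}
It should be possible to list linear inequalities that the limiting beliefs must satisfy. \where{See Sections~\ref{sec:main} and~\ref{sec:which}}
\end{desideratum}

\begin{desideratum}[Trust in the Limit]\label{des:trust}
The reasoner's credence in a sentence should approach its expectation of its own limiting credence in that sentence. \where{See Section~\ref{sec:trust}}
\end{desideratum}

\noindent We meet Desiderata~\ref{des:coh} and~\ref{des:bayes} outright. We meet Desideratum~\ref{des:con} in every case where any logical inductor can. Desideratum~\ref{des:trust} turns out to be incompatible with logical induction, although it can be met up to any fixed error.

\subsection{Related Work}

The proposal to handle logical learning by conditioning a propositionally coherent prior goes back to Hacking~\cite{Hacking} and Garber~\cite{Garber}. A computable prior cannot be certain of all theorems of $\PA$ from the start; see Mercier, Lopez-Wild and Spiegel~\cite{MLS} for a recent treatment.

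The closest work on logical inductors appeared informally. Garrabrant's universal inductors~\cite{Universal} are probability measures on every day, so daily coherence by itself is not new. They yield logical inductors when conditioned on efficiently computable processes (compare \cite[Theorem 4.7.2]{LI}), but the measure being conditioned changes daily. Eisenstat's untrollable prior~\cite{Untrollable} is a fixed prior that models the announcements themselves, an idea we adopt. It is designed for convergence and comes with no guarantee against traders. Eisenstat has also proposed a ``Bayesian logical induction'', known to us only through informal accounts, in which the evidence includes the next state of an underlying inductor. Our posterior sees only the deductive process, and must be inexploitable along every possible process simultaneously. That belief changes can often be represented as conditioning in a larger space is classical~\cite{DZ,SY}, and our prior is built in that spirit.

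On the side of limits, Eisenstat~\cite{Dense} showed that limits of logical inductors are dense under pointwise convergence. This controls finitely many probabilities approximately, whereas we treat infinitely many constraints exactly. Steering a market with an extra, well-funded trader is a familiar device. Our contribution there is to turn every failure of such a trader into a Dutch book, and to prove the converse. The result resembles the theory of arbitrage under transaction costs~\cite{JK}. Kosoy~\cite{Kosoy} also combines traders with convex sets of measures, but as hypotheses to be learned when true.

Our trading firm is that of \cite{LI}. Our market maker solves a variational inequality~\cite{HS}, as in defensive forecasting and forecast hedging~\cite{VTS,FH}. Desideratum~\ref{des:trust} was posed as a question by Garrabrant~\cite{Trust}, and we know of no earlier answer. Our negative answer is modeled on Kac's recurrence lemma~\cite{Kac}. The approximate positive answer uses the fixed point argument of Christiano et al.~\cite{CYHB} and the flexible programs of Kripke and Woodin~\cite{Kripke,Woodin}.

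\subsection{Overview}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:framework} defines priors and Dutch books and states the main theorem. Section~\ref{sec:properties} gives its consequences and companions. The construction is in Section~\ref{sec:construct}. Section~\ref{sec:proofs} proves the converse and the results on trust, and Section~\ref{sec:discussion} discusses limitations. The appendix contains the remaining proofs.

\section{Notation}\label{sec:notation}

\tinysection{Sentences and worlds} Sentences are Boolean combinations of a nonempty decidable set of \emph{primes}, and are coded as bit strings. For a first-order theory, the primes are the atomic and quantified sentences, and the logical axioms count as part of the theory. A sentence is \emph{over} $V$ if its prime constituents lie in $V$. A \emph{world} $\W$ is a truth assignment to the primes, extended to all sentences; in \cite{LI} these are the propositionally consistent worlds. The worlds form a compact metrizable space in which each sentence defines a clopen set. We write $\PC(D)$ for the worlds satisfying every sentence of $D$.

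\tinysection{Valuations and combinations} A \emph{valuation} is a map from sentences to $[0,1]$. Worlds and probability measures on worlds are valuations. A \emph{combination} is a formal expression $A=a_0+\sum_i a_i\phi_i$ with finitely many rational coefficients, and $\|A\|_1=\sum_{i\ge0}|a_i|$. Valuations act on combinations affinely. Sequences are overlined, as in $\seq\PP=(\PP_1,\PP_2,\dots)$. A sequence is \emph{efficiently computable} (e.c.) if its $n$th term can be computed in time polynomial in $n$. We abbreviate ``computably enumerable'' to c.e.

\tinysection{Streams} A \emph{stream} $\seq D$ is a nested sequence $D_1\subseteq D_2\subseteq\cdots$ of finite satisfiable sets of sentences. A \emph{history} is a finite initial segment $D_{\le n}$ of a stream, and $D_0=\emptyset$. A \emph{deductive process} is a computable stream. We write $S=\bigcap_n\PC(D_n)$, a nonempty compact set. The process is \emph{$\Gamma$-complete} if $S=\PC(\Gamma)$. Unsatisfiable $D_n$ are allowed in \cite{LI}, but every market satisfies the criterion over such a process, so we omit that case.

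\tinysection{Step measures} Let $\mathfrak u$ be the measure under which the primes are independent fair coins. A \emph{step measure} has a rational density with respect to $\mathfrak u$ that depends on finitely many primes. A distribution $p$ on the assignments to a finite set of primes extends, by fair coins, to a measure $\hat p$ on worlds.

\section{The Criterion, Priors, and Constraints}\label{sec:framework}

\subsection{Traders and Exploitation}

We use the criterion of \cite{LI} unchanged. The price feature $\phi^{*i}$ sends a valuation sequence $\seq\PP$ to $\PP_i(\phi)$, and $A^{*i}$ sends it to $\PP_i(A)$. An \emph{expressible feature} of rank at most $n$ is built from rationals and price features with $i\le n$, using addition, multiplication, $\max$, and $x\mapsto1/\max(1,x)$. Features are written as straight-line programs, so subexpressions can be reused.

\begin{definition}[Trader]
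An \textbf{$n$-strategy} is a finite sum $\sum_j\xi_j\cdot(\phi_j-\phi_j^{*n})$, where the $\xi_j$ are expressible features of rank at most $n$. A \textbf{trader} $\seq T$ is a sequence in which $T_n$ is an $n$-strategy.
\end{definition}

\begin{definition}[Logical Induction Criterion]
The \textbf{plausible values} of $\seq T$ against a valuation sequence $\seq\PP$, relative to a stream $\seq D$, are the numbers
\[
\W\Big(\sum_{i\le n}T_i(\seq\PP)\Big),\qquad n\ge1,\quad \W\in\PC(D_n).
\]
The trader \textbf{exploits} $\seq\PP$ if these are bounded below and unbounded above. We call $\seq\PP$ a \textbf{logical inductor over $\seq D$} if no e.c.\ trader exploits it.
\end{definition}

We say explicitly when an inductor is computable, meaning that $\PP_n(\phi)$ is a rational computable from $n$ and $\phi$. For any logical inductor, $\PP_\infty(\phi)=\lim_n\PP_n(\phi)$ exists for all $\phi$ and defines a probability measure on $S$ \cite[Theorems 4.1.1 and 4.1.2]{LI}. The proofs of these facts in \cite[Sections 6.1 and 6.2]{LI} do not use computability of $\seq\PP$.

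\subsection{Priors}

A reasoner who hears announcements is uncertain both about what is true and about what will be announced.

\begin{definition}[Prior]
A \textbf{prior} is a probability measure $\MM$ on pairs consisting of a stream and a world that satisfies it, under which every history has positive probability. Let $\MM(\phi,h)$ be the probability that the world satisfies $\phi$ and the stream begins with $h$. The prior is \textbf{computable} if this number is a rational computable from $\phi$ and $h$. The \textbf{posterior} after $h$ is $\MM(\phi\mid h)=\MM(\phi,h)/\MM(\top,h)$.
\end{definition}

\subsection{Constraints and Dutch Books}

As in \cite{LI}, a \emph{constraint} is a combination $A$, and a valuation satisfies it if it gives $A$ a nonnegative value. Someone committed to $A$ should be willing to accept any nonnegative multiple of it for free. The bookie who hands it over is left holding its negative. For a set $\CC$ of constraints, let $\GG(\CC)$ consist of the finite sums $-\sum_iy_iA_i$ with $A_i\in\CC$ and rational $y_i\ge0$.

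\begin{definition}[Dutch Book]
A \textbf{Dutch book} against $\CC$ over $\seq D$ is a computable sequence of combinations $G_0=0,G_1,G_2,\dots$ such that each $G_m-G_{m-1}$ lies in $\GG(\CC)$, and
\[
\{\W(G_m)\mid m\ge0,\ \W\in S\}
\]
is bounded below and unbounded above.
\end{definition}

This notion depends on $\seq D$ only through $S$. A satisfiable system can have a Dutch book, since the large gains need only occur in some worlds. We will always build books as follows.

\begin{lemma}[Pooling]\label{lem:pool}
Let $(G^j_m)_{j\ge1,m\ge0}$ be a computable array. Suppose each row starts at $0$, has increments in $\GG(\CC)$, is at least $-3$ on $S$, and is eventually equal to one combination that exceeds $4^j-2$ somewhere on $S$. Then $\CC$ has a Dutch book.
\end{lemma}

\begin{proof}
Put $G_m=\sum_{j\le m}2^{-j}G^j_m$. Its increments lie in $\GG(\CC)$, and it is at least $-3$ on $S$. At the world supplied by row $j$, it eventually exceeds $2^{-j}(4^j-2)-3$.
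\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Exact Logical Induction]\label{thm:main}
Let $\seq D$ be a deductive process and $\CC$ a c.e.\ set of constraints. The following are equivalent.
\begin{enumerate}
\item[(a)] There is no Dutch book against $\CC$ over $\seq D$.
\item[(b)] Some logical inductor over $\seq D$, computable or not, has a limit satisfying $\CC$.
\item[(c)] There is a computable prior $\MM$ with these two properties.
\begin{enumerate}
\item[(i)] For every stream $\seq{D'}$, computable or not, the posteriors $\MM(\,\cdot\mid D'_{\le n})$ form a logical inductor over $\seq{D'}$. The $n$th posterior gives probability $1$ to precisely the propositional consequences of $D'_n$.
\item[(ii)] Along $\seq D$, the limit of the posteriors satisfies $\CC$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Section~\ref{sec:construct} proves (a)$\Rightarrow$(c), and Section~\ref{sec:necessity} proves (b)$\Rightarrow$(a). The implication (c)$\Rightarrow$(b) is immediate.
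\end{proof}

The empty set of constraints has no Dutch book, which gives the following.

\begin{corollary}[One Prior]\label{cor:one}
There is a computable prior whose posteriors along any deductive process form a computable logical inductor over that process.
\end{corollary}

The theorem of \cite{LI} asks for beliefs with finite support. To recover it, replace $\PP_n(\phi)$ by $0$ whenever $\phi$ has more than $2^n$ bits. Suppose an e.c.\ trader exploits the truncated sequence. In its coefficients, replace $\phi^{*i}$ by $0$ whenever $\phi$ has more than $2^i$ bits. The resulting e.c.\ trader makes the same trades against $\seq\PP$ on all but finitely many days, so it exploits $\seq\PP$.

\section{Properties of Exact Logical Inductors}\label{sec:properties}

The posteriors in Theorem~\ref{thm:main} inherit the consequences of the criterion proved in \cite{LI}. For example, Affine Coherence \cite[Theorem 4.5.5]{LI} gives $\liminf_n\PP_n(A_n)\ge\liminf_n\PP_\infty(A_n)$ for every e.c.\ sequence of combinations with bounded norms. Hence any such sequence of constraints from $\CC$ is respected in a timely manner. Here we take up three further questions: which constraints pass the test, whether trust in the limit passes it, and whether the prior has to model the announcements.

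\subsection{Attainable Constraints}\label{sec:which}

Let $\KK$ be the set of probability measures on $S$ that satisfy $\CC$. Say that $\CC$ has \emph{uniform atoms} if there is $c>0$ such that every $\W\in S$ has $\mu(\{\W\})\ge c$ for some $\mu\in\KK$. Say that $\seq D$ has a \emph{decidable theory} if one can decide which sentences hold throughout $S$.

\begin{theorem}[Atom Test]\label{thm:atoms}
A c.e.\ set $\CC$ with uniform atoms has no Dutch book. Conversely, suppose $\seq D$ has a decidable theory and $\CC$ has no Dutch book. Then $\CC$ has uniform atoms, and some computable logical inductor over $\seq D$ satisfies each member of $\CC$ exactly on all but finitely many days. \where{Proof in Appendix~\ref{app:atoms}}
\end{theorem}

For example, take finitely many sentences, and a rational distribution on their truth values that is positive on exactly the patterns realized in $S$. Any world can carry the whole mass of its pattern, so this distribution can be prescribed exactly.

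Now take the empty process with primes $b_1,b_2,\dots$. Computable rational marginals $\PP_\infty(b_i)=q_i$ can be prescribed if and only if the $q_i$ are bounded away from $0$ and $1$. If they are, mix a point mass with a suitable product measure. If they are not, the world taking the less likely value everywhere must have mass $0$. Exchangeability can never be prescribed, since it forces every world with an infinite orbit to have mass $0$.

For undecidable theories the atom test is too strict, so the computability of Dutch books matters. Let $\kappa$ be prefix complexity. Let $\seq D$ declare the primes $b_k$ pairwise exclusive, and refute $b_k$ whenever $2^{-\kappa(k)}>1/k$. Take the constraints $1/k-b_k$. Since $\sum_k2^{-\kappa(k)}\le1$, infinitely many $b_k$ survive, and uniform atoms fail. A Dutch book would have the form $G_m=\sum_kx_{m,k}(b_k-1/k)$ with $x_{m,k}$ increasing to some $x_k$. The lower bound in the all-false world gives $\sum_kx_k/k<\infty$. Every nonnegative, summable, lower semicomputable sequence is $O(2^{-\kappa(k)})$ \cite{LV}. So $x_k$ is bounded over the surviving $k$, and the $G_m$ are bounded above on $S$. Thus there is no Dutch book.

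Even when a Dutch book exists, satisfiable constraints can be met nearly.

\begin{theorem}[Anchoring]\label{thm:anchor}
Let $\seq D$ be a deductive process, let $A_1,A_2,\dots$ be a computable list of constraints with $\KK\ne\emptyset$, and let $\varepsilon\in(0,1)$ be rational. There is a computable logical inductor over $\seq D$ such that
\[
\PP_n=(1-\varepsilon)\mu_n+\varepsilon\nu_n,\qquad \PP_\infty=(1-\varepsilon)\mu+\varepsilon\nu,
\]
where $\mu_n,\nu_n,\nu$ are probability measures, $\mu_n$ satisfies $A_1,\dots,A_n$, and $\mu\in\KK$. Its program is computable from $\varepsilon$ and programs for $\seq D$ and the list. \where{Proof in Appendix~\ref{app:anchor}}
\end{theorem}

\subsection{Trust in the Limit}\label{sec:trust}

Let $\Gamma$ be a consistent c.e.\ extension of $\PA$, and let $\seq D$ be a $\Gamma$-complete deductive process. A \emph{definable valuation} $X$ is a formula ``$X_\phi>r$'', with variables for a sentence code and a rational. We require $\Gamma$ to prove that, for each $\phi$, the rationals satisfying it form a downward closed set containing every $r<0$ and no $r\ge1$. For $\W\in S$, let $X_\phi(\W)$ be the supremum of the $r$ for which $\W$ satisfies ``$X_\phi>r$''. The combination
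\[
\Ex_k(\phi)=\frac1k\sum_{i=0}^{k-1}\text{``$X_\phi>i/k$''}
\]
satisfies
\begin{equation}\label{eq:mesh}
|\W(\Ex_k(\phi))-X_\phi(\W)|\le1/k\qquad(\W\in S).
\end{equation}
Thus $\W\mapsto X(\W)=(X_\phi(\W))_\phi$ is a continuous map from $S$ to the product space of valuations.

For a program $e$, let $X^e$ describe the upper limit of its outputs. Precisely, ``$X^e_\phi>r$'' says that $r<0$, or that for some rational $s>r$ there are infinitely many $n$ such that $e(n,\phi)$ halts with a value in $[s,1]$.

The day-$n$ expectation of $X_\phi$ in \cite[Section 4.8]{LI} is $\PP_n(\Ex_n(\phi))$, and it converges to $\int X_\phi\,d\PP_\infty$. Desideratum~\ref{des:trust} therefore asks that $\int X_\phi\,d\PP_\infty=\PP_\infty(\phi)$ for all $\phi$, where $X$ describes $\PP_\infty$. This fails however the description is chosen.

\begin{theorem}[No Exact Trust in the Limit]\label{thm:distrust}
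For every logical inductor over $\seq D$ and every definable valuation $X$, some sentence $\phi$ has $\int X_\phi\,d\PP_\infty\ne\PP_\infty(\phi)$. \where{Proof in Section~\ref{sec:distrust}}
\end{theorem}

\begin{theorem}[Uniform Approximate Trust in the Limit]\label{thm:trust}
For every rational $\varepsilon\in(0,1)$ there is a program $e$ computing a logical inductor over $\seq D$ such that, with $X=X^e$,
\[
\Big|\int\big(\W(\phi)-X_\phi(\W)\big)\,f(X(\W))\,d\PP_\infty(\W)\Big|\le\varepsilon
\]
for every sentence $\phi$ and every Borel function $f$ from valuations to $[-1,1]$. \where{Proof in Section~\ref{sec:approxtrust}}
\end{theorem}

Taking $f=1$ gives Desideratum~\ref{des:trust} with error at most $\varepsilon$. Taking $f$ to be an indicator gives the same bound on each hypothesis about what the limiting beliefs are.

\subsection{Conditioning on Sentences Alone}\label{sec:naive}

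One might prefer a measure $\mu$ on worlds only, with $\PP_n=\mu(\,\cdot\mid\PC(D_n))$. Whether this can work depends on the process. Call a prime \emph{new on day $n$} if it is not a constituent of any sentence of $D_{n-1}$, while it or its negation belongs to $D_n$. Call $\seq D$ \emph{prolific} if, for some $\gamma>0$ and all large $n$, at least $2^{\gamma n}$ primes are new on day $n$.

\begin{theorem}[Conditioning on a Prolific Process]\label{thm:prolific}
Let $\seq D$ be a prolific deductive process and $\CC$ a c.e.\ set of constraints with no Dutch book. There is a probability measure $\mu$ on worlds, with $\mu(\phi)$ a rational computable from $\phi$, such that $\mu(\,\cdot\mid\PC(D_n))$ is a logical inductor over $\seq D$ whose limit satisfies $\CC$. \where{Proof in Appendix~\ref{app:prolific}}
\end{theorem}

The canonical process of \cite{LI} lets $D_n$ be the theorems of $\PA$ with proofs of at most $n$ characters. It is prolific when proofs are lists of formulas in the calculus of \cite{Enderton}. Indeed, there are exponentially many closed equations $\beta$ of each large length. For each, $\forall x\,(x=x\to(\beta\to x=x))$ is a logical axiom and a literal. No shorter theorem has its prime as a constituent, so that prime is new on the day its one-line proof fits.

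\begin{theorem}[No Conditioning on an Efficient Process]\label{thm:efficient}
Suppose $\seq D$ is e.c.\ and $S$ is infinite. Let $\mu$ be any probability measure on worlds that is positive on every $\PC(D_n)$. Then $\mu(\,\cdot\mid\PC(D_n))$ is not a logical inductor over $\seq D$. \where{Proof in Appendix~\ref{app:efficient}}
\end{theorem}

So Corollary~\ref{cor:one} would be false for priors on worlds alone.

\section{Construction}\label{sec:construct}

We use three subroutines. \texttt{TradingFirm} merges all e.c.\ traders into one. \texttt{MarketMaker} finds coherent prices at which a given strategy gains almost nothing. \texttt{Enforcer} buys violated constraints until its exposure reaches a cap. Together they attach a measure to every history, and we then assemble these measures into a prior. Throughout, $A_1,A_2,\dots$ is a computable list of constraints.

\subsection{Constructing \texttt{TradingFirm}}

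This subroutine is taken from \cite[Sections 5.2 and 5.3]{LI}. We repeat the argument because we need to know which prices it reads.

List the Turing machines as $M_1,M_2,\dots$, each infinitely often. For $k=2^{j+1}$ and $n\ge k$, let $T^k_n$ be the output of $M_j$ on $n$, provided this is an $n$-strategy produced within $jn^j$ steps. In all other cases let $T^k_n=0$. A nonzero $T_n^k$ has length at most $n^{\log_2n}$. Every e.c.\ trader agrees with some $\seq T^k$ on all but finitely many days. Changing finitely many strategies changes plausible values by a bounded amount, so it suffices to defeat the $\seq T^k$.

Let $U_n$ consist of the first $n$ primes and all primes occurring in $A_1,\dots,A_n$ or in some $T^k_i$ with $k\le i\le n$. This finite set does not depend on the stream. Let $V_n$ be $U_n$ together with the primes of $D_n$, with $U_0=V_0=\emptyset$. Let $\Omega_n$ be the set of assignments to $V_n$ that satisfy $D_n$, and let $\Delta_n$ be the simplex of distributions on $\Omega_n$.

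\begin{lemma}[Trading Firm]\label{lem:firm}
From $D_{\le n}$ and the prices $\PP_i(\phi)$ with $i<n$ and $\phi$ over $U_{n-1}$, one can compute an $n$-strategy $F_n$ involving only sentences over $U_n$, with the following properties. For any stream and any rational valuation sequence, put $H_n=\sum_{i\le n}F_i(\seq\PP)$. Then:
\begin{enumerate}
\item $\W(H_n)\ge-2$ for all $n$ and $\W\in\PC(D_n)$;
\item if these values are bounded above, $\seq\PP$ is a logical inductor over $\seq D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k,b\ge1$ and put $R_m=\sum_{i\le m}T^k_i(\seq\PP)$. If $\W(R_m)\le-b$ for some $m<n$ and $\W\in\PC(D_m)$, let $B^{k,b}_n=0$. Otherwise let
\[
B^{k,b}_n=T^k_n\cdot\min_{\W\in\PC(D_n)}\Big[\max\Big(1,\frac{-\W(T^k_n)}{b+\W(R_{n-1})}\Big)\Big]^{-1}.
\]
The minimum can be taken over $\Omega_n$, and the denominators are positive rationals, so this is an $n$-strategy. The scaling factor is $1$ until the first day on which a plausible value of $\seq T^k$ is at most $-b$. On that day the factor keeps all plausible values at least $-b$, and afterwards there are no trades. Since the sets $\PC(D_n)$ decrease, all plausible values of $\seq B^{k,b}$ are at least $-b$.

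Put $F_n=\sum_{k\le n}\sum_{b\ge1}2^{-k-b}B^{k,b}_n$. By induction on their expressions, one can compute a bound on $\sum_{i\le n}\|T^k_i\|_1$ valid at all prices. For $b$ above that bound, $B^{k,b}_n=T^k_n$. So $F_n$ reduces to a computable finite sum.

Part~1 follows from $\sum_{k,b}2^{-k-b}b=2$. If $\seq T^k$ exploits $\seq\PP$, choose $b$ so that its plausible values exceed $-b$. Then $\seq B^{k,b}$ makes the same trades, and $\W(H_n)\ge2^{-k-b}\W(R_n)-2$ is unbounded above.
\end{proof}

\subsection{Constructing \texttt{MarketMaker}}

\begin{lemma}[Market Maker]\label{lem:mm}
Let $K\subseteq\Delta_n$ be a rational polytope containing a strictly positive point. Let $t:K\to\mathbb R^{\Omega_n}$ be continuous, send rational points computably to rational vectors, and satisfy $p\cdot t(p)=0$. Then one can compute a strictly positive rational $p\in K$ with $q\cdot t(p)<2^{-n}$ for all $q\in K$.
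\end{lemma}

\begin{proof}
Send $p$ to the point of $K$ nearest to $p+t(p)$. By Brouwer's theorem this map has a fixed point $p_*$. The characterization of nearest points gives $(q-p_*)\cdot t(p_*)\le0$, and hence $q\cdot t(p_*)\le0$, for all $q\in K$. The function $p\mapsto\max_{q\in K}q\cdot t(p)$ is continuous, and can be evaluated at rational points by checking the vertices of $K$. Strictly positive rational points are dense in $K$, so a search through them succeeds.
\end{proof}

Given an $n$-strategy $T$ involving only sentences over $V_n$, and earlier step measures $\PP_1,\dots,\PP_{n-1}$, let $t(p)(\omega)$ be the value at $\omega$ of the trade $T(\PP_1,\dots,\PP_{n-1},\hat p)$. A trade has value zero at its own prices, so $p\cdot t(p)=0$. To \emph{clear $T$ in $K$} is to take $p$ from Lemma~\ref{lem:mm} and set $\PP_n=\hat p$.

\subsection{Constructing \texttt{Enforcer}}

Given a c.e.\ set $\CC$, rescale each member by a positive rational so that its norm is at most $1$. Padding with the trivial constraint $0$, arrange that the list $A_1,A_2,\dots$ contains every member infinitely often, and that $A_n$ involves at most $n$ primes.

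The enforcer has an integer \emph{cap} $L\ge1$ and keeps a combination $G_n$, starting from $G_0=0$. Day $n$ is \emph{open} if $\W(G_{n-1})\le L-1$ for all $\W\in\PC(D_n)$. If $n$ is the $j$th open day, the enforcer submits the strategy
\[
E_n=\max(0,-A_j^{*n})\cdot(A_j-A_j^{*n}).
\]
Once prices are set, it records $\lambda_n=\max(0,-\PP_n(A_j))$ and $G_n=G_{n-1}-\lambda_nA_j$. On other days $E_n=0$, $\lambda_n=0$ and $G_n=G_{n-1}$. Since $j\le n$, the strategy $E_n$ involves only sentences over $U_n$.

Say that a rational valuation sequence \emph{clears at cap $L$} if
\begin{equation}\label{eq:clear}
\W\big(F_n(\seq\PP)+E_n(\seq\PP)\big)\le2^{-n}\qquad\text{for all $n$ and $\W\in\PC(D_n)$.}
\end{equation}

\begin{lemma}[Properties of \texttt{Enforcer}]\label{lem:enf}
\leavevmode
\begin{enumerate}
\item Over any stream, a sequence that clears at some cap is a logical inductor.
\item Suppose $\seq D$ is a deductive process and $\CC$ has no Dutch book over it. Let $\seq\PP^L$ clear at cap $L$ and be computable uniformly in $L$. Then $\PP^L_\infty$ satisfies $\CC$ for some $L$.
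\end{enumerate}
\end{lemma}

\begin{proof}
An open day changes $\W(G_n)$ by at most $1$, so $\W(G_n)\le L$ on $\PC(D_n)$ for every $n$. The enforcer's total holdings are $-G_n+\sum_{i\le n}\lambda_i^2$. Summing \eqref{eq:clear} therefore gives
\begin{equation}\label{eq:account}
\W(H_n)+\sum_{i\le n}\lambda_i^2\ \le\ 1+\W(G_n)\ \le\ 1+L\qquad(\W\in\PC(D_n)).
\end{equation}
Part~1 follows from Lemma~\ref{lem:firm}. Since $\W(H_n)\ge-2$, we also obtain
\[
\sum_i\lambda_i^2\le L+3,\qquad \W(G_n)\ge-3\quad(\W\in\PC(D_n)).
\]
The second bound does not depend on $L$.

Suppose that for some cap there are infinitely many open days. Each constraint $A$ is then visited infinitely often, and $\lambda_n\to0$, so $\limsup_n\PP_n(A)\ge0$. By part~1 the prices converge. Hence $\PP_\infty(A)\ge0$, as required.

Suppose instead that every cap has only finitely many open days. For cap $L$, the sequence $G_n$ is eventually equal to one combination $G$. The sets $\{\W\in\PC(D_n)\mid\W(G)>L-1\}$ are nonempty, clopen and decreasing, so $G$ exceeds $L-1$ somewhere on $S$. The sequences $(G_n)_n$ for the caps $L=4^j$ thus satisfy the hypotheses of Lemma~\ref{lem:pool}. This produces a Dutch book, a contradiction.
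\end{proof}

Lemmas~\ref{lem:firm} and~\ref{lem:enf} hold with the same proofs if the traders $\seq T^k$ and the enforcer are kept idle before a fixed day $N$. We use this in Appendix~\ref{app:prolific}.

\subsection{Constructing the Prior}

Fix a cap $L$. Along any history $h=D_{\le n}$, clear $F_i+E_i$ in $\Delta_i$ for $i=1,\dots,n$, and call the last measure $Q_h$. For the empty history put $Q_h=\mathfrak u$. Each $Q_h$ is a step measure, computable from $L$ and $h$, whose density is positive exactly on $\PC(D_n)$. Along every stream these measures clear at cap $L$.

By Lemma~\ref{lem:enf}, for a suitable $L$ they have all the properties required of the posteriors in Theorem~\ref{thm:main}(c). It remains to show that they are posteriors. For this, $Q_h$ must be an exact average of all its possible successors, on all sentences at once.

An \emph{extension} of $h$ is a finite satisfiable set $C\supseteq D_n$, and $hC$ denotes the resulting history.

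\begin{lemma}[Averaging]\label{lem:avg}
There are positive rationals $w(C\mid h)$, computable from $h$ and $C$, such that
\[
Q_h=\sum_Cw(C\mid h)\,Q_{hC},\qquad \sum_Cw(C\mid h)=1,
\]
where $C$ ranges over the extensions of $h$.
\end{lemma}

\begin{proof}
Some extensions leave the market maker no choice. Let $V\supseteq V_n\cup U_{n+1}$ be finite, and let $a$ be an assignment to $V$ satisfying $D_n$. Let $C$ consist of $D_n$, the literals describing $a$, and any finite set of tautologies over $V$. After the history $hC$ we have $V_{n+1}=V$ and $\Omega_{n+1}=\{a\}$. Hence $Q_{hC}=\mathfrak u(\,\cdot\mid a)$. Call such an extension \emph{decisive for $a$}. It can be given as many sentences as we please.

Enumerate all extensions without repetition as $C_1,C_2,\dots$. The density of $Q_{hC_j}$ is bounded and vanishes outside $\PC(D_n)$, and that of $Q_h$ is bounded away from zero on $\PC(D_n)$. So we can compute a rational $\eta_j\in(0,1/2]$ with $\eta_jQ_{hC_j}\le Q_h$. The difference is a step measure supported on $\PC(D_n)$. For a large enough finite $V$, it is therefore a finite nonnegative rational combination of the measures $\mathfrak u(\,\cdot\mid a)$ above. For each $a$, choose a decisive extension with at least $j$ sentences.

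This computes a finite representation $Q_h=\sum_Cw_j(C)Q_{hC}$ with nonnegative rational coefficients. In it $w_j(C_j)>0$, and $w_j(C)=0$ unless $C=C_j$ or $|C|\ge j$. Put
\[
w(C\mid h)=\sum_{j\ge1}2^{-j}w_j(C).
\]
Only the index of $C$ and the indices $j\le|C|$ contribute, so this is a computable positive rational. Averaging the representations gives the first identity. Taking total masses gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Rightarrow$(c)]
Choose $L$ by part~2 of Lemma~\ref{lem:enf}. For $h=D'_{\le n}$ define
\[
\MM(\phi,h)=Q_h(\phi)\prod_{i\le n}w(D'_i\mid D'_{\le i-1}).
\]
By Lemma~\ref{lem:avg}, $\MM(\phi,h)=\sum_C\MM(\phi,hC)$. We thus have consistent probability measures on pairs of a world and a history of length $n$. Kolmogorov's extension theorem gives a measure on pairs of a world and a stream. The world satisfies the stream almost surely, since each $Q_h$ is concentrated on the worlds satisfying $h$. Every history has positive probability, the values $\MM(\phi,h)$ are computable rationals, and $\MM(\,\cdot\mid h)=Q_h$.
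\end{proof}

\section{Selected Proofs}\label{sec:proofs}

\subsection{Necessity of the Dutch Book Test}\label{sec:necessity}

We turn a Dutch book into an exploiting trader. The book may be slow to compute, and its lower bound may be slow to verify, but the trader can wait for both. Continuity causes more trouble, since it allows orders to be filled only in part. If the trader bought many steps of the book at once, a large payoff at one step could be averaged away. We therefore begin each step only after half of the previous one has been bought.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(a)]
Suppose $\PP_\infty$ satisfies $\CC$ and $(G_m)$ is a Dutch book. Choose a rational $b>0$ with $G_m>-b$ on $S$ for all $m$. Put $B_i=G_i-G_{i-1}$, so that $\PP_\infty(B_i)\le0$.

\tinysection{Definition of the trader} Run the following computation in rounds. Round $m$ writes down $G_m$, and then tries $t=1,2,\dots$ until it finds that $G_m>-b$ throughout $\PC(D_t)$. By compactness every round ends. Let $r(n)$ be the number of rounds completed in $n$ steps. Then $r$ is nondecreasing and unbounded. For $m\le r(n)$, the combination $G_m$ is available in time polynomial in $n$, and $G_m>-b$ on $\PC(D_n)$.

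For $1\le i\le r(n)$ let
\[
c_{n,i}=\max\big(0,\min(1,\,2-2^{i+1}B_i^{*n})\big),
\]
and let $c_{n,i}=0$ for larger $i$. Put $g(x)=\max(0,2x-1)$. Starting from $x_{n,0}=1$ for $n\ge0$ and $x_{0,i}=0$ for $i\ge1$, define
\begin{align*}
x_{n,i}&=x_{n-1,i}+c_{n,i}\big(g(x_{n-1,i-1})-x_{n-1,i}\big),\\
T_n&=\sum_{i=1}^{r(n)}(x_{n,i}-x_{n-1,i})\,(B_i-B_i^{*n}).
\end{align*}
We have $x_{n,i}=0$ for $i>r(n)$. The recurrences form a straight-line program that can be written in polynomial time, so $\seq T$ is e.c.

\tinysection{Proof of exploitation} Evaluate all features at $\seq\PP$. We claim that
\begin{equation}\label{eq:queue}
0\le x_{n-1,i}\le x_{n,i}\le g(x_{n-1,i-1})\le1\qquad(n,i\ge1).
\end{equation}
Since $c_{n,i}\in[0,1]$, it suffices to check that $x_{n-1,i}\le g(x_{n-1,i-1})$. This is clear for $n=1$. For $n>1$, induction gives $x_{n-1,i}\le g(x_{n-2,i-1})\le g(x_{n-1,i-1})$. Because $g(x)\le x$ on $[0,1]$, it also follows that $x_{n,i}\le x_{n,i-1}$.

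The trader buys at most one copy of $B_i$ in total, always at a price below $2^{-i}$. So it spends at most $1$. What it has bought by day $n$ is
\[
\sum_{i\ge1}x_{n,i}B_i=\sum_{m=0}^{r(n)}(x_{n,m}-x_{n,m+1})\,G_m,
\]
a convex combination of $G_0,\dots,G_{r(n)}$. Its plausible values are therefore at least $-b-1$.

For each $i$ we have $c_{n,i}=1$ for all large $n$, because $\PP_\infty(B_i)\le0$. By induction on $i$, eventually $x_{n,i}=1$. Given $m\ge1$, let $n$ be the first day with $x_{n,m}>1/2$. By \eqref{eq:queue}, $x_{n,m+1}\le g(x_{n-1,m})=0$. Thus $G_m$ has weight more than $1/2$ on that day. In any $\W\in S$ with $\W(G_m)\ge0$, the trader is then worth at least $\W(G_m)/2-b-1$. These numbers are unbounded, so $\seq T$ exploits $\seq\PP$.
\end{proof}

\subsection{No Exact Trust in the Limit}\label{sec:distrust}

The idea is to define a counter that lies slightly below its own predicted value, except that it jumps to $N$ when the prediction is near zero. Trust forces the jump to be possible, and betting on the jump risks only a constant.

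\begin{proof}[Proof of Theorem~\ref{thm:distrust}]
Suppose $\int X_\phi\,d\PP_\infty=\PP_\infty(\phi)$ for all $\phi$. By \eqref{eq:mesh}, $\PP_\infty$ satisfies the c.e.\ set $\CC$ of all constraints
\[
1/k\pm(\Ex_k(\phi)-\phi).
\]
The simultaneous diagonal lemma gives, effectively in $N$, sentences $\phi_1,\dots,\phi_N$ with the following property. Put $Y=\sum_i\Ex_{2N}(\phi_i)$ and $Z=\sum_i\phi_i$. Then for $\W\in S$,
\[
\W(\phi_i)=1\quad\Longleftrightarrow\quad\W(Y)<1\ \text{ or }\ \W(Y)\ge i+1.
\]
The lemma applies because the right side is a Boolean combination of the finitely many sentences ``$X_{\phi_j}>l/(2N)$''.

Note that $0\le\W(Y)\le N$. If $\W(Y)<1$, then $\W(Z)=N$ and $\W(Z-Y)>N-1$. Otherwise $\W(Z)=\lfloor\W(Y)\rfloor-1$, and $-2<\W(Z-Y)\le-1$. The constraints give $\PP_\infty(Z-Y)\ge-1/2$, so the first case occurs somewhere on $S$.

The combination
\[
Z-Y-\tfrac12=-\sum_{i\le N}\Big(\frac1{2N}+\Ex_{2N}(\phi_i)-\phi_i\Big)
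\]
lies in $\GG(\CC)$. It exceeds $-3$ throughout $S$ and exceeds $N-2$ somewhere on $S$. Taking $N=4^j$ in Lemma~\ref{lem:pool} gives a Dutch book, contrary to Theorem~\ref{thm:main}.
\end{proof}

\subsection{Uniform Approximate Trust in the Limit}\label{sec:approxtrust}

\begin{proof}[Proof of Theorem~\ref{thm:trust}]
We express exact trust as a list of constraints, make that list satisfiable, and apply Anchoring.

\tinysection{The constraints} Fix a program $e$ and write $X=X^e$. For sentences $\phi,\psi_1,\dots,\psi_d$ with $d\ge0$, consider the function
\[
\W\mapsto\big(\W(\phi)-X_\phi(\W)\big)\prod_{j\le d}X_{\psi_j}(\W).
\]
Replace each $X$ by $\Ex_k$ and expand products of sentences as conjunctions. This gives a combination $R$, which by \eqref{eq:mesh} is within $(d+1)/k$ of the function on $S$. Let $\CC_e$ list all the resulting constraints $(d+1)/k\pm R$. The list is computable uniformly in $e$.

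A probability measure $\mu$ on $S$ satisfies $\CC_e$ if and only if
\begin{equation}\label{eq:reflect}
\int\big(\W(\phi)-X_\phi(\W)\big)f(X(\W))\,d\mu(\W)=0
\end{equation}
for all $\phi$ and all monomials $f$. Polynomials are dense among continuous functions on the space of valuations. So in that case the image under $X$ of the signed measure $(\W(\phi)-X_\phi(\W))\,d\mu$ vanishes, and \eqref{eq:reflect} holds for all bounded Borel $f$.

\tinysection{The program} A \emph{box sentence} for $e$ has the form
\[
\bigwedge_{i\le l}\big(\text{``$X^e_{\phi_i}>q_i-\delta$''}\wedge\neg\text{``$X^e_{\phi_i}>q_i+\delta$''}\big),
\]
with distinct $\phi_i$, rational $q_i\in[0,1]$, and rational $\delta>0$. By the recursion theorem there is a program $e$ that acts as follows on input $(n,\phi)$. It scans the first $n$ theorems of $\Gamma$ in a fixed order, stopping at the first negation of a box sentence for $e$. If it finds one, it outputs $q_i$ when $\phi=\phi_i$, and $0$ on other sentences. If it finds none, it runs the program of Theorem~\ref{thm:anchor} for $\seq D$, $\CC_e$ and $\varepsilon$.

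Suppose $\Gamma$ refuted a box sentence, and take the first one refuted. By checking a finite computation, $\PA$ would prove that $e(n,\phi_i)=q_i$ for all $n$ past a fixed day. It would then prove that box sentence, making $\Gamma$ inconsistent. So the scan never succeeds, and every box sentence holds somewhere on $S$. The image $X(S)$ is therefore dense in the space of valuations. It is also compact, so it is the whole space.

\tinysection{Satisfiability} To each probability measure $\mu$ on $S$ assign the set of probability measures $\nu$ on $S$ under which $X(\W)$ almost surely equals the valuation $\mu$. This set is convex, and it is nonempty because $X$ is onto. The assignment has a closed graph in the weak topology, since each $\int|X_\phi-\mu(\phi)|\,d\nu$ is jointly continuous in $\mu$ and $\nu$.

A correspondence with a closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \cite{Glicksberg}. So some $\mu$ has $X(\W)=\mu$ for $\mu$-almost every $\W$. This $\mu$ satisfies \eqref{eq:reflect}.

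Hence $\CC_e$ is satisfiable, and $e$ computes the logical inductor of Theorem~\ref{thm:anchor}. Its limit is $(1-\varepsilon)\mu'+\varepsilon\nu$, where $\mu'$ satisfies \eqref{eq:reflect}. The integrand has absolute value at most $1$, which gives the bound.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Analysis}

\tinysection{The prior is often surprised} On each day our prior gives at least half its weight to announcements that settle every sentence under discussion. An ordinary announcement, or a day of silence, is then informative enough to let the posterior move as the traders require. We do not claim that the prior forecasts the announcements well. Theorem~\ref{thm:efficient} shows the difficulty: conditioning becomes exploitable when traders can write down tomorrow's evidence and bet on it.

\tinysection{What is not improved} The construction uses brute-force search, and we obtain no better running time or convergence rate than \cite{LI}. For nonempty $\CC$, the proof shows that a suitable cap exists without computing one. A wrong cap may lose the constraints, but it never loses the criterion.

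\subsection{Open Questions}

Independence conditions are not linear, and Theorem~\ref{thm:main} does not cover them. Is there a comparable test for polynomial constraints? Also, the sentences in Section~\ref{sec:distrust} speak about limiting prices. Can a logical inductor trust its limit exactly on all $\Sigma_1$ sentences?

\begin{thebibliography}{99}
\bibitem{CYHB} P. Christiano, E. Yudkowsky, M. Herreshoff and M. Barasz. Definability of truth in probabilistic logic. Draft, Machine Intelligence Research Institute, 2013.
\bibitem{Untrollable} A. Demski. An untrollable mathematician. Agent Foundations Forum post, 2018. Describes a construction of S. Eisenstat.
\bibitem{DZ} P. Diaconis and S. Zabell. Updating subjective probability. \emph{J. Amer. Statist. Assoc.} 77, 1982.
\bibitem{Dense} S. Eisenstat. Logical inductor limits are dense under pointwise convergence. Agent Foundations Forum post, 2016.
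\bibitem{Enderton} H. Enderton. \emph{A Mathematical Introduction to Logic}. Second edition, Academic Press, 2001.
\bibitem{FH} D. Foster and S. Hart. Forecast hedging and calibration. \emph{J. Political Economy} 129, 2021.
\bibitem{Garber} D. Garber. Old evidence and logical omniscience in Bayesian confirmation theory. In \emph{Testing Scientific Theories}, University of Minnesota Press, 1983.
\bibitem{Trust} S. Garrabrant. Logical inductors that trust their limits. Agent Foundations Forum post, 2016.
\bibitem{Universal} S. Garrabrant. Universal inductors. Agent Foundations Forum post, 2016.
\bibitem{LI} S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor. Logical induction. arXiv:1609.03543, 2016.
\bibitem{Glicksberg} I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3, 1952.
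\bibitem{Hacking} I. Hacking. Slightly more realistic personal probability. \emph{Philosophy of Science} 34, 1967.
\bibitem{HS} P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.} 115, 1966.
\bibitem{JK} E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. \emph{J. Economic Theory} 66, 1995.
\bibitem{Kac} M. Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1947.
\bibitem{Kosoy} V. Kosoy. Forecasting using incomplete models. arXiv:1705.04630, 2017.
\bibitem{Kripke} S. Kripke. ``Flexible'' predicates of formal number theory. \emph{Proc. Amer. Math. Soc.} 13, 1962.
\bibitem{LV} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}, Section 4.3. Third edition, Springer, 2008.
\bibitem{MLS} A. Mercier, J. Lopez-Wild and E. Spiegel. At the edge of Putnam's program: limitative results for computable inductive logics. arXiv:2606.00363, 2026.
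\bibitem{SY} E. Shmaya and L. Yariv. Experiments on decisions under uncertainty: a theoretical framework. \emph{American Economic Review} 106, 2016.
\bibitem{VTS} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem{Woodin} W. H. Woodin. A potential subtlety concerning the distinction between determinism and nondeterminism. In \emph{Infinity: New Research Frontiers}, Cambridge University Press, 2011.
\end{thebibliography}

\appendix

\section{Constraint Proofs}

\subsection{Daily Constraints}

\begin{lemma}\label{lem:daily}
Let $\seq D$ be a deductive process, and let $K_n\subseteq\Delta_n$ be a computable sequence of rational polytopes such that restriction to $V_n$ maps $K_{n+1}$ into $K_n$. Suppose there is $c>0$ with $\max_{q\in K_n}q(\omega)\ge c$ for all $n$ and $\omega\in\Omega_n$. Then clearing $F_n$ in $K_n$ on each day produces a computable logical inductor.
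\end{lemma}

\begin{proof}
By averaging, each $K_n$ contains a strictly positive point, so Lemma~\ref{lem:mm} applies. Given $\omega\in\Omega_n$, choose $q\in K_n$ with $q(\omega)\ge c$. Its restrictions lie in all earlier $K_i$, so $q(H_n)\le\sum_i2^{-i}\le1$. Since $H_n+2\ge0$ on $\Omega_n$, we get $c\,(\omega(H_n)+2)\le3$. Now apply Lemma~\ref{lem:firm}.
\end{proof}

\subsection{Anchoring}\label{app:anchor}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Use the given list to define $U_n$. Let $J_n$ be the polytope of $p\in\Delta_n$ satisfying $A_1,\dots,A_n$. It contains the restriction of any member of $\KK$. The polytopes $K_n=(1-\varepsilon)J_n+\varepsilon\Delta_n$ satisfy Lemma~\ref{lem:daily} with $c=\varepsilon$, and the algorithm is uniform in the data. This gives the decomposition of $\PP_n$, with $\mu_n$ and $\nu_n$ concentrated on $\PC(D_n)$. Pass to a subsequence on which $\mu_n$ and $\nu_n$ converge weakly. Their limits $\mu,\nu$ are concentrated on $S$, the measure $\mu$ satisfies every $A_i$, and $\PP_\infty=(1-\varepsilon)\mu+\varepsilon\nu$.
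\end{proof}

\subsection{Atom Test}\label{app:atoms}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
Suppose $\CC$ has uniform atoms, and let $G\in\GG(\CC)$ be at least $-b$ on $S$. Given $\W\in S$, take $\mu\in\KK$ with $\mu(\{\W\})\ge c$. Since $\mu(G)\le0$, we have $c\,(\W(G)+b)\le b$. So there is no Dutch book.

Now suppose the theory is decidable and there is no Dutch book. We can enumerate $\GG(\CC)$ and compute the minimum and maximum of each member on $S$. If for every $j$ some member had minimum at least $-1$ and maximum at least $4^j$, a search and Lemma~\ref{lem:pool} would give a Dutch book. So there is $N\ge1$ such that $\min_SG\ge-1$ implies $\max_SG\le N$ for $G\in\GG(\CC)$. By scaling, $\min_SG\ge0$ forces $G=0$ on $S$, and in all cases
\[
\max_SG+N\min_SG\le0.
\]

Put $c=1/(N+1)$ and fix $\W\in S$. Let $\mathcal Z$ be the compact convex set of measures $c\,\delta_\W+(1-c)\nu$, where $\nu$ is a probability measure on $S$. By the last inequality, each $G\in\GG(\CC)$ has value at most $0$ under some member of $\mathcal Z$. Suppose $\mathcal Z$ missed $\KK$. By compactness, finitely many constraints $A_1,\dots,A_r$ would already have no solution in $\mathcal Z$. Strictly separating the image of $\mathcal Z$ in $\mathbb R^r$ from the nonnegative orthant gives rationals $y_i\ge0$ such that $-\sum_iy_iA_i$ is positive throughout $\mathcal Z$. This is a contradiction, so $\CC$ has uniform atoms.

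For the last claim, list $\CC$ as $A_1,A_2,\dots$. Let $r(n)$ be the largest $r\le n$ such that every assignment to the primes of $A_1,\dots,A_r$ realized in $\PC(D_n)$ is realized in $S$. The function $r$ is computable and nondecreasing, and it is unbounded by compactness. Let $K_n$ consist of the $p\in\Delta_n$ satisfying $A_1,\dots,A_{r(n)}$. Given $\omega\in\Omega_n$, choose $\W\in S$ agreeing with it on the primes of these constraints, and choose $\mu\in\KK$ with $\mu(\{\W\})\ge c$. Restrict $\mu$ to $V_n$ and move mass $c$ from the restriction of $\W$ to $\omega$. The result lies in $K_n$, so Lemma~\ref{lem:daily} applies.
\end{proof}

\section{Conditioning Proofs}

\subsection{Conditioning on a Prolific Process}\label{app:prolific}

\begin{proof}[Proof of Theorem~\ref{thm:prolific}]
Use the list of constraints prepared for \texttt{Enforcer}. Then $|U_n|\le n+n^2+n^{2+\log_2n}$, which is subexponential. So there is $N$ such that, for every $n\ge N$, we can compute a literal $\ell_n\in D_{n+1}$ whose prime lies outside $V_n$.

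\tinysection{Gluing distributions} Let $p_n\in\Delta_n$, for $n\ge N$, be any strictly positive rational distributions. Put
\[
\eta_n=\tfrac12\min_{\omega\in\Omega_n}p_n(\omega),\qquad \pi_n=\prod_{N\le i<n}\eta_i .
\]
The vector $p_n-\eta_n\,p_{n+1}|_{V_n}$ on $\Omega_n$ is nonnegative. Extend it to a measure $\sigma_n$ on worlds by making $\ell_n$ false and all remaining primes fair coins. Then $\sigma_n$ has mass $1-\eta_n$ and is concentrated on $\PC(D_n)\setminus\PC(D_{n+1})$. Define
\[
\mu=\sum_{m\ge N}\pi_m\sigma_m,\qquad \PP_n=\mu(\,\cdot\mid\PC(D_n)).
\]

For $n\ge N$, the restriction of $\mu$ to $\PC(D_n)$ is $\sum_{m\ge n}\pi_m\sigma_m$. Its marginal on $V_n$ is
\[
\sum_{m\ge n}\big(\pi_m\,p_m|_{V_n}-\pi_{m+1}\,p_{m+1}|_{V_n}\big)=\pi_np_n,
\]
because $\pi_m\to0$. So $\mu$ is a probability measure, $\PP_i=\mu$ for $i\le N$, and $\PP_n$ has marginal $p_n$ on $V_n$. It follows that for $N\le i\le n$ and $\phi$ over $V_n$,
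\begin{equation}\label{eq:past}
\PP_i(\phi)=\sum_{m=i}^{n-1}\frac{\pi_m}{\pi_i}\,\sigma_m(\phi)+\frac{\pi_n}{\pi_i}\,p_n(\phi).
\end{equation}
Once $p_N,\dots,p_{n-1}$ are known, the right side is an affine function of $p_n$ with computable rational coefficients. It does not depend on later distributions.

\tinysection{Choosing the distributions} Fix a cap $L$, and keep the firm and the enforcer idle before day $N$. Suppose $p_N,\dots,p_{n-1}$ have been chosen. If $n>N$, then \eqref{eq:past} at stage $n-1$ supplies all prices needed to compute $F_n$ and $E_n$. If $n=N$, none are needed.

By \eqref{eq:past} at stage $n$, every past or present price occurring in $F_n+E_n$ is a known affine function of the candidate $p=p_n$, with values in $[0,1]$ for $p\in\Delta_n$. Let $t(p)$ be the resulting vector of values of the trade on $\Omega_n$. The traded sentences are priced by $p$, so $p\cdot t(p)=0$. Choose $p_n$ by Lemma~\ref{lem:mm} with $K=\Delta_n$.

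The resulting sequence $\seq\PP$ clears at cap $L$. Every sentence is over some $V_n$, so \eqref{eq:past} shows that $\mu$ and $\seq\PP$ have rational values computable uniformly in $L$. Lemma~\ref{lem:enf} finishes the proof.
\end{proof}

\subsection{No Conditioning on an Efficient Process}\label{app:efficient}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Suppose $\PP_n=\mu(\,\cdot\mid\PC(D_n))$ is a logical inductor. Let $\seq\phi$ be an e.c.\ sequence containing every sentence infinitely often, and put $\chi_n=\phi_n\wedge\bigwedge D_{n+1}$. Consider the e.c.\ trader that buys
\[
s_n=\frac{n}{\max(1,\,n\chi_n^{*n})}
\]
shares of $\chi_n$ on day $n$ and sells them on day $n+1$. Each purchase costs at most $1$. Since $\chi_n$ entails $D_{n+1}$, conditioning gives $\PP_{n+1}(\chi_n)\ge\PP_n(\chi_n)$, so no completed round trip loses money. The trader's value in $\W$ on day $n$ is thus at least $s_n\W(\chi_n)-1\ge-1$.

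Since $S$ is infinite, for each $d$ there are $d$ mutually exclusive sentences, each true somewhere on $S$. One of them, $\phi$, has $\PP_\infty(\phi)\le1/d$. On a sufficiently late day with $\phi_n=\phi$, we have $\PP_n(\chi_n)\le2/d$ and hence $s_n\ge d/2$. Any $\W\in S$ satisfying $\phi$ also satisfies $\chi_n$, and values the trader at $d/2-1$ or more. As $d$ is arbitrary, the trader exploits $\seq\PP$, a contradiction.
\end{proof}

\end{document}
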